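# Partial Models Are Necessary for a First-Order Definable Semantics of Defeasible Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maher's model theory for defeasible logic uses partial interpretations. We show that they cannot be avoided as long as being a model is a first-order property of the theory and the interpretation. The logic is not sound and complete for any such class of total interpretations, even on finite propositional theories. We also determine which of Maher's six epistemic statuses are needed when models must be consistent and the dependency graph splits into a fixed number, at least two, of acyclic parts. Exactly four are.

## 1 Introduction

Defeasible logic is a sceptical, rule-based logic that distinguishes what is known definitely from what is only believed. Its proof theory can establish that a literal is provable, or that it is not, and in the presence of loops it may establish neither. We consider the standard version, *DL* [2].

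Early semantics for defeasible logics were built from belief states or extensions. Nute [14] obtained a model theory in this way for a simple precursor of *DL*. Donnelly [8] treated a richer logic by intersecting extensions, and obtained soundness but not completeness. An adequate semantics for that logic was later found by passing to partial interpretations [13].

Maher [12] gave a sound and complete model theory for *DL* itself. A model consists of two partial functions, one for knowledge and one for belief, so that a literal has one of six epistemic statuses rather than one of three. Maher singles out partiality as a major departure from Nute's semantics, and expects extensions to be an unsuitable basis for a model theory of *DL*.

The existing evidence for this expectation is indirect. Schlechta [16] showed that directly sceptical inheritance cannot capture the intersection of extensions, which is a limitation in the opposite direction. Antoniou et al. [3] showed that the stable models of a metaprogram capture *DL* on theories without dependency cycles, but not in general. Such results concern a fixed notion of extension. They leave open that a better choice of total models would succeed.

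In this paper we exclude every choice that can be defined in first-order logic from the rules, the superiority relation and the statuses of the literals. Maher's definition is of this kind. We prove the following, for finite propositional theories.

- *DL* is not sound and complete for any first-order definable class of total interpretations (Theorem 2).
- If models must be consistent, then belief must be allowed to be partial, even for theories with only defeasible rules and no priorities (Theorem 3).
- Two of the three partial statuses can be removed, and knowledge made total, when the dependency graph splits into a fixed number of acyclic parts (Theorem 1). Loops on a single literal are permitted in these parts.

The lower bounds already hold for two acyclic parts. So, for consistent models of these theories, the bounds meet.

The proof of the lower bounds borrows several ideas. Letting an opponent label a random structure and then rewiring it is the method of Ajtai and Fagin [1], and the exchange of two edges appears in [9]. Our modular sum gates are related to those of Cai, Fürer and Immerman [7]. Computing arbitrary functions monotonically on sets of equal size is Berkowitz's idea [5]. Lower bounds on a constant number of labels are known for other problems, in monadic second-order logic [15] and in local certification [4, 6]. The main new step is Lemma 3. It shows that if labels are too small to record two values, then first-order logic eventually loses track of one of them, however the information is distributed over the labels.

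The next section recalls *DL* and its model theory. Section 3 defines first-order semantics and gives the semantics with four statuses. Section 4 constructs circuits whose correctness cannot be certified with few labels, and Section 5 turns them into defeasible theories.

## 2 The Defeasible Logic *DL*

A *theory* $\mathcal T=(F,R,>)$ over a finite, non-empty set of atoms consists of a set $F$ of literals (the facts), a finite set $R$ of rules, and an acyclic superiority relation $>$ on $R$. A rule $r$ has a finite set $A(r)$ of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). We write $R[q]$ for the rules with head $q$, $R_s[q]$ for the strict ones among them, and $R_{sd}[q]$ for the strict or defeasible ones. The complement of $q$ is ${\sim}q$.

We use the values $0$ (false), $\bot$ (undefined) and $1$ (true). The operations $\wedge$ and $\vee$ are minimum and maximum in the order $0<\bot<1$, and $-$ exchanges $0$ and $1$. The *information order* has $\bot\sqsubseteq0$ and $\bot\sqsubseteq1$, and is extended pointwise.

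A *valuation* $J$ gives each literal $q$ a *status*, the pair $J(q)=J_\Delta(q)J_\partial(q)$. Bodies are evaluated by $\wedge$. The four inference rules of *DL* are expressed by the following operator, which is monotone for $\sqsubseteq$:

$$\Phi(J)_\Delta(q)=[q\in F]\ \vee\bigvee_{r\in R_s[q]}J_\Delta(A(r)),$$

$$\begin{aligned}\Phi(J)_\partial(q)=J_\Delta(q)\ \vee\ \Big(&\bigvee_{r\in R_{sd}[q]}J_\partial(A(r))\ \wedge\ -J_\Delta({\sim}q)\\ &\wedge\bigwedge_{s\in R[{\sim}q]}\Big(-J_\partial(A(s))\vee\bigvee_{t\in R_{sd}[q],\ t>s}J_\partial(A(t))\Big)\Big).\end{aligned}$$

Let $P$ be the least fixed point of $\Phi$, reached by iteration from the everywhere undefined valuation. The conclusions $+\Delta q$ and $-\Delta q$ *hold* in $J$ when $J_\Delta(q)$ is $1$ and $0$, respectively. The same goes for $\pm\partial q$ and $J_\partial(q)$. A conclusion is provable from $\mathcal T$ exactly when it holds in $P$ [3, Theorem 2.2].

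We need three properties of $P$.

- **(P1)** If $\Phi(J)\sqsubseteq J$, then $P\sqsubseteq J$.
- **(P2)** If one defined entry of $P$ is replaced by $\bot$, then applying $\Phi$ restores that entry.
- **(P3)** If $P(q)$ is $01$ or $\bot1$, then $P({\sim}q)=00$.

The first follows from monotonicity. For the second, consider the stage of the iteration at which the entry first becomes defined. The third follows from parts 1 and 3 of [2, Proposition 1].

Following [12], an *interpretation* is a valuation in which whatever is known is believed, and whatever is not believed is not known. Thus its statuses are among
$$00,\quad 01,\quad 11,\quad 0\bot,\quad \bot1,\quad \bot\bot .$$
It is *total* if it uses only the first three. An interpretation $I$ is *consistent* if $I_\partial(q)=I_\partial({\sim}q)=1$ implies $I_\Delta(q)=I_\Delta({\sim}q)=1$. By (P3), $P$ is consistent. Maher's models are the fixed points of $\Phi$.

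**Example 1.** Take the rules $\Rightarrow b$ and $b\leadsto\neg b$. Every fixed point $I$ satisfies $I_\partial(b)=-I_\partial(b)$, so $I(b)=0\bot$. Hence Maher's conditions admit no total model. Other conditions could admit the two total interpretations in which $\neg b$ has status $00$ and $b$ has status $00$ or $01$. Exactly the provable conclusions hold in both.

## 3 First-Order Semantics

Some restriction on the definition of a model is needed, since otherwise we could simply take all total interpretations $I\sqsupseteq P$. We ask that it be first-order.

Given a theory $\mathcal T$ and an interpretation $I$, let $\mathfrak A(\mathcal T,I)$ be the structure whose elements are the literals and the rules. Its unary relations identify the positive literals, the facts, the three kinds of rule, and the status of each literal. Its binary relations are complementation, "is the head of", "is in the body of", and $>$.

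**Definition 1.** A *first-order semantics* is a first-order sentence $\varphi$ in this vocabulary. The *models* of $\mathcal T$ are the interpretations $I$ with $\mathfrak A(\mathcal T,I)\models\varphi$. The semantics is *adequate* for $\mathcal T$ if the provable conclusions are exactly those that hold in all models of $\mathcal T$.

The condition $\Phi(I)=I$ is a first-order semantics, and it is adequate for all theories.

**Definition 2.** A literal $q$ *depends on* ${\sim}q$ and on each literal in the body of a rule for $q$ or ${\sim}q$. A theory is *$c$-acyclic* if its literals can be partitioned into $c$ classes, none of which contains a dependency cycle through two or more literals.

On these theories Maher's result can be improved. The idea is to signal an undefined value by a defined value that the rules do not support.

**Theorem 1.** For every $c\ge1$ there is a first-order semantics whose models are consistent and use only the statuses $00$, $01$, $11$ and $0\bot$, and which is adequate for every theory that is $c$-acyclic or has fewer than $2^c$ literals.

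*Proof.* For a valuation $J$, define the *expected status* $E_J(q)=e_\Delta e_\partial$ as follows. Change the status of $q$ in $J$ to $\bot\bot$ and apply $\Phi$ to obtain $e_\Delta$. Then change the status of $q$ in $J$ to $e_\Delta\bot$ and apply $\Phi$ to obtain $e_\partial$. The result is monotone in $J$, and involves only the literals other than $q$ on which $q$ depends. By (P2), $P\sqsubseteq J$ implies $P(q)\sqsubseteq E_J(q)$.

For statuses $\ell$ and $e$, put $\operatorname{dec}(\ell,e)=\bot\bot$ if $\ell=00$ and $e\ne00$. Otherwise let $\operatorname{dec}(\ell,e)$ be $\ell$, with each entry that differs from the corresponding entry of $e$ replaced by $\bot$. For an interpretation $I$ define
$$I^0=I,\qquad I^{h+1}(q)=\operatorname{dec}\big(I(q),E_{I^h}(q)\big).$$

Declare $M$ to be a model if it is consistent, uses only the four statuses, and there is an interpretation $I$, differing from $M$ on at most one pair of complementary literals, such that
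$$\Phi(I^c)\sqsubseteq I^c\sqsubseteq M .$$
For fixed $c$ this is a first-order condition. By (P1), all provable conclusions hold in all models.

For completeness we first construct $I$ with $I^c=P$. Call $q$ *open* if $P_\Delta(q)=\bot$, and put $I(q)=P(q)$ for all other literals. The *signal* of an open literal $q$ in a valuation $K$ is defined from $e=E_K(q)$:

- if $P(q)=\bot1$, it is $11$ when $e_\Delta=0$, and $01$ otherwise;
- if $P(q)=\bot\bot$, it is $11$ when $e=00$, and $00$ otherwise.

Inspection of the four cases shows that the signal $\ell$ satisfies
$$\operatorname{dec}(\ell,e')=P(q)\quad\text{whenever}\quad P(q)\sqsubseteq e'\sqsubseteq E_K(q).\tag{1}$$

We partition the open literals into sets $Q_1,\dots,Q_c$ and define $I$ on them in turn. Let $K_i$ agree with $I$ on $Q_1\cup\dots\cup Q_i$ and with $P$ elsewhere. We arrange that each $q\in Q_i$ receives its signal in some $K\sqsupseteq K_i$.

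If the theory is $c$-acyclic, let $Q_i$ consist of the open literals of the $i$th class. Treating them in order of dependency, we can give each its signal in $K_i$ itself.

If there are fewer than $2^c$ literals, extend the choices made so far to a valuation $K$ by giving each remaining open literal one of its two possible signals at random. The signal of $q$ in $K$ does not involve $K(q)$, so it equals $K(q)$ with probability $1/2$. For some $K$ this happens for at least half of the remaining literals. Let these form $Q_i$ and keep their statuses. After $c$ rounds none remain.

We claim that $P\sqsubseteq I^h\sqsubseteq I$ for all $h$. The second inequality is immediate. The first is preserved because both arguments of $\operatorname{dec}$ extend $P(q)$, and its exceptional case can arise only if $P(q)=\bot\bot$.

Moreover, $I^h=P$ on $Q_i$ for all $i>c-h$. Indeed, if this holds for $h$ and $i\ge c-h$, then $I^h\sqsubseteq K_i$, and (1) gives $I^{h+1}=P$ on $Q_i$. Hence $I^c=P$.

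Now take an unprovable conclusion about $q$. Form $M$ from $I$ by giving $q$ and ${\sim}q$ their statuses in $P$, with $\bot$ replaced by $0$. If the conclusion is negative, then reset $M(q)$ to $P(q)$ when $P_\Delta(q)=0$, and to $11$ otherwise. The conclusion fails in $M$, and $P\sqsubseteq M$. The status $01$ occurs in $M$ only where $P$ has $01$ or $\bot1$, so $M$ is consistent by (P3). Thus $M$ is a model. ∎

## 4 Indistinguishable Circuits

We now prepare to show that the remaining partial status cannot be removed. A block of $m$ literals has $3^m$ total interpretations, but we will make it carry two independent values, each with almost $2^m$ possibilities.

Fix an even number $m$ and a prime $p\le\binom m{m/2}$ such that
$$8\cdot3^m\,(4/p^2)^{9/10}<1.\tag{2}$$
This is possible for large $m$, because Bertrand's postulate allows $p\ge2^{m-1}/(m+1)$, and $2^{9/5}>3$.

A *circuit* is a finite set of *units*, joined by directed wires of two kinds $\sigma\in\{1,2\}$, without directed cycles. If a wire of kind $\sigma$ runs from $v$ to $u$, then $v$ is a *$\sigma$-input* of $u$, and $u$ is a *$\sigma$-user* of $v$. Each unit has two constants $\kappa_1(u),\kappa_2(u)\in\mathbb Z_p$ and two values
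$$\operatorname{val}_\sigma(u)=\kappa_\sigma(u)+\sum_{v\text{ a }\sigma\text{-input of }u}\operatorname{val}_\sigma(v)\ \in\mathbb Z_p .$$
Some units are *outputs*, and have *targets* $e_1(u),e_2(u)\in\mathbb Z_p$. The circuit is *correct* if the values of every output equal its targets.

A *marking* gives each unit one of $3^m$ marks. The *label* of a unit consists of its mark, its constants and, if it is an output, its targets.

A *row* of $u$ is a triple $(u,\sigma,f)$, where $f$ maps the $\sigma$-inputs of $u$ to $\mathbb Z_p$. Its *result* is $\kappa_\sigma(u)+\sum_vf(v)$. Rows will later become rules. We say that $u$ *owns* itself and its rows.

For a marked circuit $C$, let $\mathfrak B(C)$ be the structure whose elements are the units and the rows. Unary relations give the label of a unit, and the kind and result of a row. One binary relation joins each row to its owner. For each $x\in\mathbb Z_p$, another joins $(u,\sigma,f)$ to the units $v$ with $f(v)=x$. We write $\equiv_k$ for agreement on all first-order formulas of quantifier rank at most $k$.

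### 4.1 Colours

A circuit is *layered* if its units are divided into layers $V_0,\dots,V_L$ so that all wires run from lower to higher layers, the constants are $0$ outside $V_0$, and the outputs are the units of $V_L$.

Fix a threshold $\tau$. Write $n\simeq n'$ if $n=n'$ or both exceed $\tau$. Write $n\approx n'$ if, in addition, $n\equiv n'\pmod p$. In a marked layered circuit, the *colour of depth $0$* of a unit, $\operatorname{col}_0(u)$, is its layer. The colour $\operatorname{col}_{j+1}(u)$ records the layer and the label of $u$ and, for each kind $\sigma$ and each colour $\gamma$ of depth $j$,

- the number of $\sigma$-inputs of $u$ with colour $\gamma$, up to $\approx$;
- the number of $\sigma$-users of $u$ with colour $\gamma$, up to $\simeq$.

Both equivalences respect addition. By induction, therefore, a fixed *coarsening* map sends $\operatorname{col}_{j+1}(u)$ to $\operatorname{col}_j(u)$. The number of possible colours of depth $j$ is bounded in terms of $j$, $\tau$ and $L$.

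Let $N_r(u)$ be the circuit induced on the units within distance $r$ of $u$. For distances and for trees we ignore the direction of wires, and two parallel wires count as a cycle. Put $\theta_0=1$ and $\theta_{h+1}=p(\theta_h+p)$.

**Lemma 1.** Let $\tau=\theta_k$. If $N_r(u)$ and $N_r(u')$ are trees, possibly in different circuits, and $\operatorname{col}_{r+1}(u)=\operatorname{col}_{r+1}(u')$, then
$$(\mathfrak B(N_r(u)),u)\equiv_k(\mathfrak B(N_r(u')),u').$$

*Proof.* Root the trees at $u$ and $u'$. A *group* at a unit $v$ is a maximal set of isomorphic labelled subtrees, rooted at children of $v$ and joined to $v$ by wires of the same kind and direction. A *pruning step* deletes one member of a group of users, or $p$ members of a group of inputs, provided that at least $\tau$ members remain.

We first show that a pruning step preserves $\equiv_k$, using the Ehrenfeucht–Fraïssé game. For a group of users, Duplicator matches members of the group as Spoiler enters them, and copies every move. There are enough members, since $\tau\ge k$.

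For a group of $\sigma$-inputs, the rows $(v,\sigma,f)$ also need attention. Divide the unmatched members into *cells* according to the values that such rows, as played so far, assign to their roots. With $h$ rounds left, Duplicator ensures that

- corresponding rows agree on matched members and on inputs outside the group;
- corresponding cells have equal sizes, or sizes that are both at least $\theta_h$ and congruent modulo $p$.

Suppose $h+1$ rounds are left. A move in an unmatched member is answered in a member of the corresponding cell, and these two members become matched.

A new row splits each cell into $p$ parts. If the corresponding cell has the same size, Duplicator splits it in the same way. Otherwise both cells have size at least $p(\theta_h+p)$. She then copies the part sizes below $\theta_h$, and replaces each other part size by the congruent number in $[\theta_h,\theta_h+p)$. These parts fit into her cell, and the number of members left over is a multiple of $p$. At least one part has size at least $\theta_h$, and she adds the leftover members to it.

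The two new rows have the same result. Corresponding parts are empty together, so equalities with earlier rows are preserved. All other moves are copied. Thus Duplicator wins.

Now prune both trees exhaustively, from the leaves towards the root. It suffices to show that the results are isomorphic. We prove the following by induction on $h$. Let $v,v'$ be at depth $r-h$, in either tree, with the same $\operatorname{col}_{h+1}$. If they are not roots, suppose that their parents have the same $\operatorname{col}_h$ and are joined to them by wires of the same kind and direction. Then the pruned subtrees at $v$ and $v'$ are isomorphic.

For $h=0$ these are single units with the same label. For $h>0$, classify the children by kind, direction and $\operatorname{col}_h$. By induction, children in the same class have isomorphic pruned subtrees. After the parent is discounted, corresponding classes at $v$ and $v'$ have equal sizes, or sizes that are both at least $\tau$ and, for inputs, congruent modulo $p$. The same then holds for corresponding groups, which are unions of classes. Pruning makes their sizes equal. ∎

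Call an output $t$ *$d$-vulnerable* if $N_{2d}(t)$ is a tree and, for some $\sigma$, there are $\sigma$-inputs $a,a'$ of $t$ with
$$\operatorname{col}_d(a)=\operatorname{col}_d(a')\quad\text{and}\quad\operatorname{val}_\sigma(a)\ne\operatorname{val}_\sigma(a').$$

**Lemma 2.** For every $k$ there are $\tau,d,s\ge1$ with the following property. Let $G$ be a correct marked layered circuit with a $d$-vulnerable output. Let $C$ be the disjoint union of $s+2$ copies of $G$ and any other marked circuit. Then $\mathfrak B(C)\equiv_k\mathfrak B(C')$ for some incorrect marked circuit $C'$.

*Proof.* By Gaifman's theorem [10], every first-order sentence is equivalent to a Boolean combination of *basic local sentences*. Such a sentence asserts that there are $\ell$ elements, pairwise at distance more than $2\rho$ in the structure, that satisfy a formula $\psi(y)$ whose truth depends only on the ball of radius $\rho$ about $y$. Finitely many of these suffice for all sentences of rank $k$.

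Let $s$ be at least each $\ell$ that occurs, let $r$ exceed each $\rho$, and let $k'$ exceed the rank of each $\psi$. Put $\tau=\theta_{k'}$ and $d=r+1$.

Let $t,\sigma,a,a'$ witness vulnerability. Take two copies of $G$, indicated by superscripts. Replace the $\sigma$-wires $a^1\to t^1$ and $a'^2\to t^2$ by $a'^2\to t^1$ and $a^1\to t^2$, keeping all labels. Call the result $\tilde G$. It is incorrect, because $\operatorname{val}_\sigma(t^1)$ has changed. By induction on depth, each unit of $\tilde G$ has the same colours as its original in $G$, up to depth $d$. Obtain $C'$ from $C$ by replacing two copies of $G$ with $\tilde G$.

We claim that any $\psi$ satisfied in $\mathfrak B(\tilde G)$ is also satisfied in $\mathfrak B(G)$. Let the satisfying element be owned by $\tilde u$, a copy of $u$. Related elements have equal or adjacent owners. So, for elements owned by $\tilde u$ or $u$, we may evaluate $\psi$ in $\mathfrak B(N_r(\tilde u))$ or $\mathfrak B(N_r(u))$.

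If $u$ is at distance more than $r$ from $t$, these neighbourhoods are isomorphic. Otherwise both are trees. Indeed, $N_r(u)$ lies in the tree $N_{2d}(t)$, and $N_r(\tilde u)$ lies in the forest obtained from two copies of that tree by exchanging two branches. Lemma 1 then applies to the formula "some element owned by the root satisfies $\psi$". This proves the claim.

Consider one of the basic local sentences. If its formula $\psi$ is satisfied in $\mathfrak B(G)$, the $s$ untouched copies make it true for both $C$ and $C'$. Otherwise, in both structures, all elements satisfying $\psi$ lie in the unchanged components. In either case the sentence has the same truth value. ∎

### 4.2 A Random Circuit

**Lemma 3.** For all $\tau,d\ge1$ there is a correct layered circuit that has a $d$-vulnerable output under every marking.

*Proof.* Put $L=2d$. Let $\Gamma\ge2$ bound the number of possible colours of each depth up to $d$. Put $\delta=1/(40p\Gamma)$, and take an integer $B\ge1+\log_2\Gamma$. We will choose a small $\eta\in(0,1/4)$, then a large $D$, and finally let $n$ tend to infinity through multiples of $p$. Note that $\Gamma$ does not depend on these choices.

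Layer $V_i$ has $n_i=B^in$ units. On $V_0$, each of $\kappa_1$ and $\kappa_2$ takes every value equally often. For all $i<l$, each possible wire of each kind from $V_i$ to $V_l$ is present independently with probability $D/n_i$. The targets are set equal to the resulting values.

Given a colouring of $V_i$, call this layer *$\sigma$-ambiguous* if it contains two sets, each of at least $\delta n_i$ units and all of one colour, on which $\operatorname{val}_\sigma$ takes two different constant values. We say "at depth $j$" when the colouring is $\operatorname{col}_j$. We show that the following hold with probability tending to $1$.

- **(A)** For all $i<l$, each $\sigma$, and each $S\subseteq V_l$ with $|S|\ge\eta n_i$, fewer than $\delta n_i$ units of $V_i$ have at most $\tau$ $\sigma$-users in $S$.
- **(B)** $N_{2d}(t)$ is a tree for at least half of the outputs $t$.
- **(C)** Take any marking, any $0<l<L$ and any $j_1,j_2<d$. Suppose that, for each $\sigma$, some layer below $l$ is $\sigma$-ambiguous at depth $j_\sigma$. Then, for some $\sigma$, layer $l$ is $\sigma$-ambiguous at depth $j_\sigma+1$.

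*Proof of (A).* A failure gives sets $S$ and $X\subseteq V_i$, with $|X|\ge\delta n_i$, joined by at most $\tau|X|$ wires of kind $\sigma$. The expected number of these wires is at least $\eta D|X|$. If $D\ge2\tau/\eta$, Chernoff's bound gives probability at most $\exp(-\eta\delta Dn_i/8)$. There are at most $4^{B^Ln_i}$ pairs $(X,S)$, so a large $D$ suffices.

*Proof of (B).* If $N_{2d}(t)$ is not a tree, then $t$ lies in a connected subgraph with at most $4d+1$ units and as many wires as units. There are $O(n)$ units, and each wire has probability $O(1/n)$. So this event has probability $O(1/n)$ for each $t$, and Markov's inequality applies.

*Proof of (C).* Fix $l,j_1,j_2$, and put $N=n_l$. By symmetry, assume $j_1\ge j_2$. Condition on all wires except those entering $V_l$. This fixes the values below $V_l$ and the users of the units in $V_l$.

We will show that a failure of (C) gives a description of the values on $V_l$ that is too short. A *description* consists of:

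1. marks for the units of $V_l$;
2. an assignment $\chi_1$ of colours of depth $j_1$ to the units below $V_l$, with coarsening $\chi_2$ to depth $j_2$, such that for each $\sigma$ some layer below $l$ is $\sigma$-ambiguous for $\chi_\sigma$;
3. for each colour of depth $j_1$, either the word "large" or a set of fewer than $\eta N$ units above $V_l$;
4. maps $g_\sigma$ from the colours of depth $j_\sigma+1$ to $\mathbb Z_p$, for $\sigma=1,2$;
5. a set $Y\subseteq V_l$ with $|Y|\ge9N/10$.

Item 2 has at most $\Gamma^{N/(B-1)}\le2^N$ possibilities. Item 3 has at most
$$\Big(1+\sum_{i<\eta N}\binom{2B^LN}{i}\Big)^{\Gamma}$$
possibilities, and we choose $\eta$ so that this is at most $2^N$ for large $n$. Hence there are at most $p^{2\Gamma}(8\cdot3^m)^N$ descriptions.

A description assigns a colour of depth $j_1+1$ to each $u\in V_l$, as follows. The mark comes from item 1. The input counts are those of the actual inputs of $u$, coloured by $\chi_1$. The user counts for a large colour are taken to exceed $\tau$. For any other colour we count the actual users of $u$ in the listed set.

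Applying $g_1$ to this colour, and $g_2$ to its coarsening to depth $j_2+1$, gives *predictions* of the two values of $u$. The description *succeeds* if both predictions are right throughout $Y$.

Suppose that (A) holds and that some marking violates (C) for $l,j_1,j_2$. Use its marks and true colours in items 1 and 2. In item 3, list the units above $V_l$ of each colour, unless there are at least $\eta N$ of them. Each colour class lies in a single layer. So, by (A), the assigned colour is the true one for all but at most $2\Gamma\delta N$ units.

Let $g_\sigma$ return a most frequent $\sigma$-value in each true colour class of $V_l$. Since the layer is not $\sigma$-ambiguous at depth $j_\sigma+1$, this is wrong for at most $p\Gamma\delta N$ units. In all there are at most $(2+2p)\Gamma\delta N\le N/10$ exceptions. Thus some description succeeds.

Now fix a description. We bound the probability that it succeeds. For each $\sigma$, item 2 provides a layer $V_i$ containing $\lceil\delta n_i\rceil$ disjoint pairs $(a,a')$ such that $\chi_\sigma(a)=\chi_\sigma(a')$ and $\operatorname{val}_\sigma(a)-\operatorname{val}_\sigma(a')$ is a fixed $\alpha_\sigma\ne0$.

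Call such a pair *split* for $u\in V_l$ if exactly one of its members is a $\sigma$-input of $u$. Let $M_\sigma(u)$ be the number of split pairs. These numbers are independent, and each is binomial with mean at least $\delta D$ when $n$ is large.

Reveal all wires entering $V_l$, except for which member of each split pair is the input. What remains are independent fair coins of two kinds. Each $\operatorname{val}_\sigma(u)$ is now a known constant plus $\alpha_\sigma$ times the number of heads among its own $M_\sigma(u)$ coins. Put
$$\beta(M)=\max_{x\in\mathbb Z_p}\Pr\big[\operatorname{Bin}(M,\tfrac12)\equiv x\pmod p\big].$$

No coin affects the number of inputs of a given $\chi_2$-colour. So the predictions of $\operatorname{val}_2$ are already determined, and they are right throughout $Y$ with probability at most $\prod_{u\in Y}\beta(M_2(u))$.

Next reveal the coins of kind $2$. The coins of kind $1$ do not affect the number of inputs of a given $\chi_1$-colour. So the predictions of $\operatorname{val}_1$ are now determined, and they are right throughout $Y$ with conditional probability at most $\prod_{u\in Y}\beta(M_1(u))$.

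We have $\beta(M)\to1/p$ as $M\to\infty$. For large $D$, Chebyshev's inequality therefore gives $\mathbb E\,\beta(M_\sigma(u))\le2/p$. By independence, the description succeeds with probability at most $(4/p^2)^{9N/10}$. Hence the probability that any description succeeds is at most
$$p^{2\Gamma}\Big(8\cdot3^m(4/p^2)^{9/10}\Big)^N,$$
which tends to $0$ by (2). There are only boundedly many choices of $l,j_1,j_2$, so (C) follows.

To finish, fix a circuit satisfying (A), (B) and (C), and take any marking. Layer $0$ is ambiguous for both kinds at depth $0$. Pass upwards through the layers, letting $j_\sigma\le d$ be the greatest depth at which a $\sigma$-ambiguous layer has been seen. By (C), each of the layers $1,\dots,2d-1$ increases $j_1+j_2$ as long as both are below $d$. So some layer $i<L$ is $\sigma$-ambiguous at depth $d$, say with sets $X$ and $X'$.

By (A), fewer than $\eta n_i<n_L/4$ outputs have no $\sigma$-input in $X$, and likewise for $X'$. By (B), one of the remaining outputs is $d$-vulnerable. ∎

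Together the lemmas give the statement that we need.

**Proposition 1.** For every $k$ there is a correct circuit $C$ such that, under every marking of $C$, we have $\mathfrak B(C)\equiv_k\mathfrak B(C')$ for some incorrect marked circuit $C'$.

*Proof.* Take $\tau,d,s$ from Lemma 2 and a circuit $G$ from Lemma 3. Let $C$ consist of $(s+2)3^{m|G|}$ disjoint copies of $G$, where $|G|$ is the number of units. Under any marking, some $s+2$ copies are marked identically, and Lemma 2 applies. ∎

## 5 Incompleteness

It remains to express circuits in *DL*. Choose distinct sets $S_x\subseteq\{1,\dots,m\}$ of size $m/2$, one for each $x\in\mathbb Z_p$. Then
$$S_x\subseteq S_y\quad\text{only if}\quad x=y.\tag{3}$$
Each unit $u$ is represented by atoms $u_1,\dots,u_m$. In the first translation, one value of the unit is carried by definite reasoning and the other by defeasible reasoning.

**Theorem 2.** No first-order semantics whose models are all total is adequate for all $2$-acyclic theories. This holds even for theories with no facts, no defeaters, and a single pair in the superiority relation.

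*Proof.* For a row $\rho=(u,\sigma,f)$, put
$$A_\rho=\{v_j: v\text{ is a }\sigma\text{-input of }u,\ j\in S_{f(v)}\}.$$
The theory $\mathcal T(C)$ of a circuit $C$ has the atoms $u_i$ and three further atoms $o,w,z$. For each row $\rho$ of $u$ with result $x$, and each $i\in S_x$, it has the rule
$$o,A_\rho\to u_i\quad\text{if $\rho$ has kind 1},\qquad\qquad A_\rho\Rightarrow u_i\quad\text{if $\rho$ has kind 2}.$$
Its other rules are
$$\begin{array}{ll}
o\to o,\\
r_1:\ \Rightarrow w,\\
r_2:\ o,\{u_i:u\text{ an output},\ i\in S_{e_1(u)}\}\to\neg w,\\
w\Rightarrow z,\\
u_i\Rightarrow z\quad\text{for each output $u$ and each }i\notin S_{e_2(u)},
\end{array}$$
with $r_1>r_2$. Separating positive from negative literals shows that the theory is $2$-acyclic.

No conclusion about $o$ is provable. Every strict rule has $o$ in its body. So nothing is definitely provable, and no strict rule has a defeasibly provable body. There are no rules for $\neg u_i$, so $P(\neg u_i)=00$. By induction along the wires,
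$$\mathcal T(C)\vdash-\Delta u_i\iff i\notin S_{\operatorname{val}_1(u)},\qquad \mathcal T(C)\vdash+\partial u_i\iff i\in S_{\operatorname{val}_2(u)}.$$
Indeed, by (3), the only row of kind 1 whose body has no literal with $-\Delta$ provable is the row listing the true first values of the inputs. Likewise, the only row of kind 2 whose body is defeasibly provable is the row listing the true second values.

Since $r_1>r_2$, the conclusion $+\partial w$ is provable exactly when $-\Delta\neg w$ is. By (3), this happens exactly when some output misses its first target. Also by (3), some rule $u_i\Rightarrow z$ has a defeasibly provable body exactly when some output misses its second target. Therefore
$$\mathcal T(C)\vdash+\partial z\iff C\text{ is incorrect}.$$

Suppose that $\varphi$ is adequate for these theories and has only total models. Let $k$ be its quantifier rank, and take $C$ from Proposition 1. By completeness, $\mathcal T(C)$ has a model $I$ in which $+\partial z$ fails. By soundness, $I(\neg u_i)=00$ throughout. Mark each unit $u$ with
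$$(I(u_1),\dots,I(u_m))\in\{00,01,11\}^m .$$
Proposition 1 gives an incorrect marked circuit $C'$. Define an interpretation $I'$ of $\mathcal T(C')$ by reading the statuses of the $u_i$ from the marks, giving each $\neg u_i$ the status $00$, and copying $I$ on $o,w,z$ and their negations.

Apart from a fixed finite list of literals and rules, each element of $\mathfrak A(\mathcal T(C),I)$ is specified by an element of $\mathfrak B(C)$ and a tag from a fixed finite set. Which tags occur, and which relations hold between the resulting elements, is determined by the tags and by atomic formulas of $\mathfrak B(C)$. The same description applies to $C'$. So a winning strategy in the $k$-round game on the circuits transfers to the theories, by copying tags, and
$$\mathfrak A(\mathcal T(C),I)\equiv_k\mathfrak A(\mathcal T(C'),I').$$
Thus $I'$ is a model of $\mathcal T(C')$ in which the provable conclusion $+\partial z$ fails. This contradicts soundness. ∎

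In that proof a literal has three possible statuses, rather than four, because knowledge implies belief. Consistency has the same effect on a pair of complementary literals. This gives a lower bound for semantics based on consistent extensions, with no use of strict rules or priorities.

**Theorem 3.** No first-order semantics whose models are all consistent and avoid the status $0\bot$ is adequate for all $2$-acyclic theories. This holds even for theories with only defeasible rules, no facts, and an empty superiority relation.

*Proof.* Write $u_i^1$ for $u_i$ and $u_i^2$ for $\neg u_i$. For each row $(u,\sigma,f)$ with result $x$, and each $i\in S_x$, take the rule
$$o,\{v_j^\sigma:v\text{ a }\sigma\text{-input of }u,\ j\in S_{f(v)}\}\Rightarrow u_i^\sigma .$$
Add the rules
$$o\Rightarrow o\qquad\text{and}\qquad o,\{u_i^\sigma:u\text{ an output},\ \sigma\in\{1,2\},\ i\in S_{e_\sigma(u)}\}\Rightarrow z .$$
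Again, separating positive from negative literals shows that the theory is $2$-acyclic.

Here $-\Delta q$ is provable for every $q$, and $P(o)=0\bot$. Every body contains $o$, so no body is defeasibly provable. Hence $-\partial q$ is provable exactly when each rule for $q$ has a body literal for which $-\partial$ is provable. By (3) and induction, $-\partial u_i^\sigma$ is provable exactly when $i\notin S_{\operatorname{val}_\sigma(u)}$. So $-\partial z$ is provable exactly when the circuit is incorrect.

Suppose that a semantics as in the statement is adequate for these theories, and take $C$ from Proposition 1 for its quantifier rank. Completeness gives a model in which $-\partial z$ fails. By soundness, and because $0\bot$ is avoided, every status in this model is $00$ or $01$. By consistency, each pair $u_i,\neg u_i$ has one of three possible pairs of statuses. So the model defines a marking of $C$.

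As in Theorem 2, we obtain a model for the theory of an incorrect circuit in which $-\partial z$ still fails. This contradicts soundness. ∎

Combining the upper and lower bounds, we obtain an exact answer.

**Corollary 1.** Let $c\ge2$, and let $\mathcal S$ be a subset of the six statuses. There is a first-order semantics, adequate for all $c$-acyclic theories, whose models are consistent and use only statuses in $\mathcal S$, if and only if
$$\{00,\ 01,\ 11,\ 0\bot\}\subseteq\mathcal S .$$

*Proof.* Theorem 1 gives sufficiency, and Theorem 3 shows that $0\bot$ is needed. The one-rule theories $\to b$ and $\Rightarrow b$ must have models, and soundness forces the three total statuses to occur in them. ∎

## 6 Conclusion

Partiality is essential to a first-order definable model theory for *DL*. On $c$-acyclic theories, for fixed $c\ge2$, knowledge can be made total, but consistent belief cannot.

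The restriction to first-order definitions cannot be relaxed to existential monadic second-order ones. Two set quantifiers suffice to say that erasing some entries of a total interpretation yields a valuation $J$ with $\Phi(J)\sqsubseteq J$. This selects exactly the total interpretations above $P$, and so is adequate, but it does so by quantifying over a partial valuation.

Two questions remain open. One is whether a single first-order sentence, using four statuses, is adequate for all finite theories; Theorem 1 needs logarithmically many rounds of decoding in general. The other is whether the lower bounds survive the addition of counting quantifiers or a built-in order on the literals [11].

## References

1. M. Ajtai and R. Fagin. Reachability is harder for directed than for undirected finite graphs. *Journal of Symbolic Logic* 55, 1990.
2. G. Antoniou, D. Billington, G. Governatori and M. J. Maher. Representation results for defeasible logic. *ACM Transactions on Computational Logic* 2, 2001. Numbering as in arXiv:cs/0003082.
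3. G. Antoniou, D. Billington, G. Governatori and M. J. Maher. Embedding defeasible logic into logic programming. *Theory and Practice of Logic Programming* 6, 2006. Numbering as in arXiv:cs/0511055.
4. V. Ardévol Martínez, M. Caoduro, L. Feuilloley, J. Narboni, P. Pournajafi and J.-F. Raymond. Lower bound for constant-size local certification. arXiv:2208.14229, 2022.
5. S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
6. N. Bousquet, L. Feuilloley and S. Zeitoun. Local certification of local properties: tight bounds, trade-offs and new parameters. arXiv:2312.13702, 2023.
7. J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
8. S. Donnelly. *Semantics, Soundness, and Incompleteness for a Defeasible Logic*. Master's thesis, University of Georgia, 1999.
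9. R. Fagin, L. Stockmeyer and M. Y. Vardi. On monadic NP vs. monadic co-NP. *Information and Computation* 120, 1995.
10. H. Gaifman. On local and non-local properties. In *Proceedings of the Herbrand Symposium*, North-Holland, 1982.
11. L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
12. M. J. Maher. A model-theoretic semantics for defeasible logic. In *Paraconsistent Computational Logic*, 2002. arXiv:cs/0207086.
13. F. Maier and D. Nute. Well-founded semantics for defeasible logic. *Synthese* 176, 2010.
14. D. Nute. Defeasible reasoning and decision support systems. *Decision Support Systems* 4, 1988.
15. M. Otto. A note on the number of monadic quantifiers in monadic $\Sigma^1_1$. *Information Processing Letters* 53, 1995.
16. K. Schlechta. Directly sceptical inheritance cannot capture the intersection of extensions. *Journal of Logic and Computation* 3, 1993.
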